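# Sharp Lower Bounds for Imitation-Constrained Exploration via Leaky Locks

Claude

*Autonomous unpublished manuscript*

## Abstract

An exploring agent is often required to stay close to a reference policy. Wolf, Fatkhullin and He [1] solve maximum-entropy exploration under a known smooth constraint with $\widetilde{\mathcal O}(\epsilon^{-6})$ rollouts. They also apply their method, beyond their theory, to a Kullback–Leibler (KL) constraint between the occupancy measures of the learned and the reference policy. We determine how far any guarantee can be extended to this constraint when the reference policy is known but the dynamics are not. If the reference gives every action probability at least $\kappa$, the optimal exponent of $1/\epsilon$ is exactly $1+\log\kappa/\log\gamma$, which grows linearly in the horizon $H=1/(1-\gamma)$. The lower bound holds for all algorithms, on tabular problems with two actions, $\mathcal O(\log(1/\epsilon))$ states and a Slater point. We also treat every power divergence of order $q\ge 1/2$. For $q<1$ we find the exact exponent, which is bounded in $H$. For $q>1$ it grows like $H^{1/q}$, and for small $\kappa$ we identify the leading constant. A $\chi^2$ constraint, for example, has exponent $(0.8047\ldots+o(1))\sqrt H$.

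## 1 Introduction

Maximizing the entropy of the occupancy measure is a standard model of exploration without rewards [2]. Wolf, Fatkhullin and He [1] add a convex constraint and show that their Policy Gradient Penalty method finds one nearly optimal, nearly feasible policy from $\widetilde{\mathcal O}(\epsilon^{-6})$ rollouts. They ask for a better rate and for an extension to non-smooth constraints.

A principal motivation in [1] is the imitation constraint $\mathrm{KL}(\lambda^\pi\|\lambda^{\pi_{\rm ref}})\le b$. Their theory assumes a known smooth constraint function, while their imitation experiment estimates $\lambda^{\pi_{\rm ref}}$ from rollouts. This gap looks technical. The constraint is convex and strictly feasible, and its logarithmic singularity resembles that of the entropy, which [1] removes by smoothing without loss in the rate.

We show that the gap cannot be closed. A transition too rare to be observed hardly changes the entropy of any policy. It can nevertheless double the reference occupancy of a remote state, and so change which policies are feasible.

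**Contributions.** Let $e^\star$ be the best exponent for which $\mathrm{poly}(|\mathcal S||\mathcal A|)\,\epsilon^{-e^\star}$ rollouts suffice, and let $\alpha=\log\kappa/\log\gamma$.

- **(C1)** For the KL constraint, $e^\star=1+\alpha$. With two actions and a uniform reference, this exceeds $6$ once $\gamma>0.871$, and it is about $70$ at $\gamma=0.99$. Even constant accuracy can require $\exp(\Omega(H))$ rollouts.
- **(C2)** For power divergences of order $q\in[1/2,1)$, we prove $e^\star=\max\{2,\frac{1+\alpha}{1+(1-q)\alpha}\}$. The Hellinger constraint thus has exponent $2$ at every horizon.
- **(C3)** Stronger divergences do not remove the obstruction. For $q>1$ we prove $e^\star=\Theta(H^{1/q})$, with matching leading constants for small $\kappa$.

## 2 Related Work

**Entropy Maximization and Constrained Convex RL.** Polynomial sample complexity is known for unconstrained entropy maximization [2, 3]. For convex constraints, Ying et al. [4] give ergodic guarantees and [1] gives last-iterate guarantees. In these works the objective and constraint are known functions of the occupancy measure, and the exponent of $\epsilon$ does not depend on $\gamma$.

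**Regularization Toward a Reference.** KL regularization of *action distributions* has a minimax sample complexity that is polynomial in $H$ and at most quadratic in $1/\epsilon$ [5]. Laidlaw et al. [6] argue for regularizing *occupancy measures* instead, especially with $\chi^2$. Zhan et al. [7] analyze occupancy-regularized offline RL assuming a bounded optimal density ratio. We assume no such bound. To our knowledge, the minimax exponent of occupancy-divergence constraints has not been determined before.

**Statistics of Divergences.** Small reference probabilities are known to make divergences hard to estimate [8, 9]. The closest one-step result is due to Duchi and Namkoong [10], who obtain the exponent $\max\{2,q/(q-1)\}$ for optimization over a power-divergence ball with $q>1$. There $\chi^2$ has the parametric rate, which (C3) shows to be lost in MDPs.

**Techniques.** Our lower bounds combine the classical combination lock [11] with Le Cam's two-point method. Our exploration routine uses the inverse-count bonuses of Ménard et al. [12]. The moment estimate in Appendix C is modeled on higher integrability in elliptic regularity [13].

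## 3 Preliminaries

**Markov Decision Process (MDP).** We consider finite MDPs with kernel $P$, initial distribution $\mu_0$ and discount $\gamma\in[1/2,1)$. Put $H=1/(1-\gamma)$ and $d=|\mathcal S||\mathcal A|$.

**State-action Occupancy Measure.** A policy $\pi$ has occupancy $\lambda^\pi(s,a)=(1-\gamma)\sum_t\gamma^t\Pr_\pi(s_t=s,a_t=a)$, with state marginal $\lambda^\pi(s)$. Stationary and history-dependent policies generate the same polytope $\Lambda$ [14]. It consists of the non-negative solutions of the flow equation $\lambda(s)=(1-\gamma)\mu_0(s)+\gamma(\lambda P)(s)$. For $U:\mathcal S\to\mathbb R$ put $\mathsf AU(s,a)=U(s)-\gamma PU(s,a)$. Then
$$\langle\lambda,\mathsf AU\rangle=(1-\gamma)\langle\mu_0,U\rangle\qquad\text{for all }\lambda\in\Lambda.\tag{Flow}$$

**Entropy and Divergences.** Let $\mathcal H(\lambda)=-\sum\lambda\log\lambda$ and $\mathsf h(\lambda,\lambda')=\|\sqrt\lambda-\sqrt{\lambda'}\|_2$. Recall that $\|\lambda-\lambda'\|_1\le2\mathsf h(\lambda,\lambda')$, and that $\|\lambda-\lambda'\|_1\le x\le1$ implies $|\mathcal H(\lambda)-\mathcal H(\lambda')|\le x\log(3d/x)$. The power divergence of order $q$ is
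$$D(\lambda\|\rho)=\sum\rho\, f(\lambda/\rho),\qquad f(x)=\frac{x^q-qx+q-1}{q-1},$$
with $f(x)=x\log x-x+1$ for $q=1$. Thus $f(1)=f'(1)=0$ and $f''(x)=qx^{q-2}$. The orders $1/2$, $1$ and $2$ give $\mathsf h^2$, KL and $\chi^2$. For $q>1$ write $q'=q/(q-1)$.

**Notation.** Constants $c,C>0$, and those implicit in $\asymp$ and $\mathcal O$, may depend on fixed scalar parameters such as $q,\gamma,\kappa,b$. They never depend on $d$, the accuracy, or the depth $L$ of a construction. $\widetilde{\mathcal O}$ also hides logarithms.

## 4 Problem Formulation

Let $\pi_{\rm ref}$ be a stationary policy with $\pi_{\rm ref}(a|s)\ge\kappa$ for all $s,a$, where $\kappa\in(0,1/2]$. Write $\rho=\lambda^{\pi_{\rm ref}}$ and $\alpha=\log\kappa/\log\gamma\ge1$. For a budget $b>0$, the imitation-constrained exploration problem is
$$\mathcal H^*=\max_\pi\ \mathcal H(\lambda^\pi)\quad\text{s.t.}\quad D(\lambda^\pi\|\rho)\le b.\tag{ICE}$$
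A policy is *$(\epsilon,\epsilon)$-optimal* if $\mathcal H(\lambda^\pi)\ge\mathcal H^*-\epsilon$ and $D(\lambda^\pi\|\rho)\le b+\epsilon$. The reference is a Slater point, so strong duality holds with a multiplier of at most $(\log d)/b$.

The learner knows everything except $P$. It adaptively collects rollouts of any finite length under any policies. It may return any policy, including a mixture.

**Definition 4.1 (Optimal exponent).** Fix $q,\gamma,\kappa,b$. Let $N(\epsilon,d)$ be the least number of rollouts with which some learner returns an $(\epsilon,\epsilon)$-optimal policy, with probability at least $3/4$, on every instance with at most $d$ state-action pairs. Then $e^\star$ is the infimum of all $e$ for which some $C$ satisfies $N(\epsilon,d)\le Cd^C\epsilon^{-e}$ for all $d$ and all $\epsilon\in(0,1)$.

The learner is given $\pi_{\rm ref}$ but not $\rho$. Our results therefore do not contradict [1], whose theorem takes the constraint function as an input.

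## 5 Leaky Locks

A *lock* is a chain of states that the reference rarely traverses. A *leak* is a rare transition that bypasses the chain. The simplest example already gives an exponential bound.

**Proposition 5.1 (KL at constant accuracy).** Let $H$ exceed an absolute constant, let $n\ge1$, and let $b\ge\log(64nH^2)$. There are two MDPs $\mathbb M_0,\mathbb M_1$ with at most $2H$ states, two actions and a uniform reference for which the following holds. If a learner using $n$ rollouts attains entropy $\frac23\mathcal H^*$ on $\mathbb M_1$ with probability at least $3/4$, then on $\mathbb M_0$ its policy has KL divergence at least $H/100$ with probability at least $5/8$.

*Proof.* Take a start state, a chain of $L=\lfloor H/8\rfloor-1$ states, an absorbing pit, and $M=\lceil H\rceil$ absorbing goals. On the chain, action 0 leads to the pit and action 1 advances. The last advance leads to a uniformly random goal. In $\mathbb M_0$ the start leads to the first chain state. In $\mathbb M_1$, with probability $1/(8n)$, it leads instead to a uniformly random non-start state.

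In $\mathbb M_1$ we have $\rho\ge1/(64nH^2)$, so every policy is feasible. Always advancing spreads mass at least $(7/8)^2$ uniformly over the goals. Hence $\mathcal H^*\ge\frac34\log M$.

Every policy puts mass at most $1/8$ on the start and the chain together. With goal mass $m$, its entropy is therefore at most $\log6+(\frac18+m)\log M$. For large $H$, entropy $\frac23\mathcal H^*$ forces $m\ge1/4$.

In $\mathbb M_0$ the same policy has goal mass at least $1/8$, while the reference has at most $2^{-L}$. Its divergence is at least $(L/8-1)\log2\ge H/100$. Finally, the two learning transcripts are within total variation $1/8$. ∎

So with polynomially many rollouts, a budget of order $\log H$ is overshot to order $H$.

### 5.1 Theoretical Analysis

For a fixed budget we need a finer lock. The reference advances with probability $k$, the optimal policy advances with probability $p$, and an advance succeeds with probability $\theta$. Put
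$$K=p/k,\qquad F=(1-p)/(1-k).$$

**Theorem 5.2 (Lower bound).** Let $q>0$, $k\in[\kappa,1-\kappa]$, $p\in[\frac{1+k}2,1)$ and $\theta\in(0,1)$. If $q>1$, assume also
$$HF^{q-1}=K^{q-1}\big(1+\gamma\theta HF^{q-1}\big).\tag{Bal}$$
There is $b_0>0$, depending only on $q$ and $k$, such that for all $b\le b_0$,
$$e^\star\ \ge\ \max\Big\{2,\ \frac{\log(\gamma\theta k)}{\log(\gamma\theta kK^q)}\Big\}.$$
The hard instances have two actions and $\mathcal O(\log(1/\epsilon))$ states. The bound also holds if the learner may reset to any state.

*Proof.* **(Sketch)** We tune the entropy of side states so that advancing with probability $p$ is exactly optimal. Every near-optimal policy must then exhaust the budget and reach the end of the lock. Redirecting a leak makes every such policy infeasible. Appendix A gives the full proof. ∎

For the upper bound with $q>1$, define for $0<t<1/q'$
$$\Gamma_t=\sup_{x>0}\frac{(1+x)^t-1}{t\,x^{1/q'}},\qquad\Gamma_0=\max_{x>0}\frac{\log(1+x)}{x^{1/q'}}.$$
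Call $t$ *admissible* if $\frac t{1-t}\,\Gamma_t\,H^{1/(q(1-t))}<q^{1/q}q'^{1/q'}$. Every sufficiently small $t$ is admissible.

**Theorem 5.3 (Upper bounds).** Let $b>0$.

1. If $q\in[1/2,1]$, then $e^\star\le\max\{2,\frac{1+\alpha}{1+(1-q)\alpha}\}$.
2. If $q>1$ and $t$ is admissible, then $e^\star\le q(1-t)/t+q'+2$.

Both bounds are achieved with a single stationary policy as output.

*Proof.* **(Sketch)** We estimate all occupancies in Hellinger distance and solve a convex program in the estimated model. For $q\le1$, the inequality $\rho\ge c(\lambda^\pi)^{1+\alpha}$ controls the error. For $q>1$, we approximate an optimal policy by one with a bounded density ratio, whose feasibility can be certified. Appendices B and C give the full proofs. ∎

### 5.2 Sample Complexity Analysis

Optimizing the lock shows that the two theorems match.

**Corollary 5.4 (Optimal exponents).** For every $q\ge1/2$ and $\kappa\in(0,1/2]$ there is $b_0>0$, independent of $\gamma$, such that the following hold for all $b\le b_0$.

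1. If $q\le1$, then for every $\gamma\in[1/2,1)$,
$$e^\star=\max\Big\{2,\ \frac{1+\alpha}{1+(1-q)\alpha}\Big\}.$$
In particular, the KL constraint has $e^\star=1+\log\kappa/\log\gamma$.
2. If $q>1$, then $e^\star=\Theta(H^{1/q})$ as $H\to\infty$. Moreover, there is $\kappa_q>0$ such that for $\kappa\le\kappa_q$,
$$e^\star=\big((q-1)^{1/q'}\,\Gamma_0+o(1)\big)\,H^{1/q}.$$
For $\chi^2$ and $\kappa\le1/5$, this is $(0.8047\ldots+o(1))\sqrt H$.

*Proof.* For part 1, take $k=\kappa$ and let $p,\theta\to1$ in Theorem 5.2. The ratio tends to $\log(\gamma\kappa)/\log(\gamma\kappa^{1-q})$, which matches Theorem 5.3.

For the lower bound in part 2, fix $k=1/(1+y)$ and set $1-p=\zeta=((q-1)y^{q-1}/H)^{1/q}$. Then (Bal) reads
$$\gamma\theta K^{q-1}=1-p^{q-1}\zeta/(q-1).$$
As $H\to\infty$, its solution satisfies $\theta\to k^{q-1}\in(0,1)$. Also $\gamma\theta k\to(1+y)^{-q}$ and $\gamma\theta kK^q=1-(q'+o(1))\zeta$. Hence
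$$e^\star\ge(1-o(1))\frac{q\log(1+y)}{q'\zeta}=(1-o(1))\,(q-1)^{1/q'}\,\frac{\log(1+y)}{y^{1/q'}}\,H^{1/q}.$$
The choice $y=1$ is allowed for every $\kappa$. The maximizer $y_q$ in the definition of $\Gamma_0$ is allowed for $\kappa\le\kappa_q:=\min\{1,y_q\}/(1+y_q)$. For $q=2$ it is $y_2=3.92\ldots$

For the upper bound, note that
$$\log(1+x)\le\frac{(1+x)^t-1}t\le(1+x)^t\log(1+x),$$
so $\Gamma_t\to\Gamma_0$ as $t\to0$. Thus $t=t_0H^{-1/q}$ is admissible for large $H$ whenever $t_0<q^{1/q}q'^{1/q'}/\Gamma_0$. Theorem 5.3 gives
$$\limsup_{H\to\infty}\frac{e^\star}{H^{1/q}}\le\frac{q\,\Gamma_0}{q^{1/q}q'^{1/q'}}=(q-1)^{1/q'}\Gamma_0.\qquad∎$$

## 6 Concluding Remarks & Future Work

Neither the $\epsilon^{-6}$ guarantee of [1] nor any other horizon-independent power extends to KL imitation constraints with an unknown reference occupancy. The obstruction is statistical, so variance reduction, adaptive penalties and averaging cannot remove it. Among orders $q\ge1/2$, KL is the hardest at long horizons, and only Hellinger keeps the exponent $2$ at every horizon.

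We leave open the exact exponent for $q>1$ at a fixed discount, the range $q<1/2$, and the optimal dependence on $d$. Our upper bounds are model-based, and we do not know whether a policy-gradient method attains them.

## A Proof of Theorem 5.2

### A.1 The lock

Fix a large depth $L$. The transient states are a start $\circ$ and levels $u_0,\dots,u_{L-1}$. The absorbing states are a goal $u_L$, a twin $u'$, a rest state $\bot$, and pits $z_t$ and exits $x_t$ for $0\le t<L$.

At level $u_t$, action 0 leads to $z_t$. Action 1 leads to $u_{t+1}$ with probability $\theta_t$ and to $x_t$ otherwise. Put $W=(K^L+1)/2$. We take $\theta_t=\theta$, except that for $q>1$
$$\theta_{L-1}=\theta\,(K^LF/W)^{q-1}\in[\theta F^{q-1},\theta],$$
where the inclusion uses $F\le1/2$. Define
$$X_t=(\gamma\theta p)^t,\qquad Y=\prod_{t<L}(\gamma\theta_tk)\asymp(\gamma\theta k)^L,\qquad\iota_t=X_t\,\mathbf 1\{q>1\}.$$
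Under either action, the start leads to $u_0$ with probability $\omega$, to $x_t$ with probability $\omega\iota_t$, to the goal with probability $\omega Y$, and otherwise to $\bot$. The direct transition to the goal is the *leak*. Call this MDP $\mathbb M_1$.

At the levels, the reference plays action 1 with probability $k$, and a policy $\bar\pi$ plays it with probability $p$. Both are uniform elsewhere. Let $\bar\lambda$ be the occupancy of $\bar\pi$. The ratio $\bar w=\bar\lambda/\rho$ takes the following values.

| Pairs | $\bar w$ |
|---|---|
| $(u_t,1)$, $t<L$ | $K^{t+1}$ |
| $(u_t,0)$, $t<L$, and pairs at $z_t$ | $K^tF$ |
| pairs at $x_t$ | $K^{t+1}$ if $q\le1$; in $[1,2]$ if $q>1$ |
| pairs at the goal | $W$ |
| pairs at $\circ$ and $\bot$ | $1$ |

Every pair at $u_t$, $z_t$ or $x_t$ has $\bar\lambda\asymp\omega X_t$. Each of the two goal pairs has $\rho=\gamma\omega Y$.

**Fitting the budget.** We have $D(\bar\lambda\|\rho)=\omega\Sigma$, where $\Sigma$ does not depend on $\omega$. The pair $(u_0,0)$ and the pit $z_0$ give $\Sigma\ge(1-k)f(1/2)/2$.

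Level $t$ contributes at most $C(t+1)X_t$ to $\Sigma$ if $q\le1$, and at most $CX_tK^{(q-1)t}$ if $q>1$. Condition (Bal) implies $\gamma\theta K^{q-1}<1$. So in all cases $\Sigma\le C$ and $\gamma\theta kK^q<1$.

Set $\omega=b/\Sigma$. Then $D(\bar\lambda\|\rho)=b$ and $\omega\asymp1$. For $q>1$ we have $\sum_t\iota_t\le1/(1-K^{1-q})$, where $K\ge(1+k)/(2k)$. Hence $\omega(1+Y+\sum_t\iota_t)\le1/2$ whenever $b\le b_0(q,k)$, and the MDP is well defined.

### A.2 Making $\bar\pi$ optimal

On reachable pairs let $g=-1-\log\bar\lambda-f'(\bar w)$, the gradient of $\mathcal H-D(\cdot\|\rho)$ at $\bar\lambda$. It depends on the action only at the levels. We construct a bonus $\beta$, supported on the exits, and a function $V$ such that $g+\beta=\mathsf AV$. Define
$$V(s)=H\big(g(s)+\beta(s)\big)\ \text{ for absorbing } s,\qquad V(u_t)=g(u_t,0)+\gamma V(z_t)\ \text{ for } t<L,$$
and $V(\circ)=g(\circ)+\gamma PV(\circ)$. The identity then holds at all pairs other than $(u_t,1)$, $t<L$. It holds there too if we set
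$$\gamma H(1-\theta_t)\beta(x_t)=V(u_t)-g(u_t,1)-\gamma\theta_tV(u_{t+1})-\gamma H(1-\theta_t)g(x_t).$$

We claim that $|\beta|\le C$. The right side does not involve $\beta$. It is a linear combination of values of $g$ with bounded coefficients, and these sum to $H-1-\gamma H=0$. The common term $-\log(\omega X_t)$ therefore cancels, and the entropy part is bounded. For the divergence part there are three cases.

- If $q<1$, then $f'$ is bounded on $[F,\infty)$.
- If $q=1$, each value of $f'(\bar w)$ involved is $t\log K+\mathcal O(1)$, and the common term cancels.
- If $q>1$, the unbounded part is $-q'K^{t(q-1)}\big[HF^{q-1}-K^{q-1}-\gamma\theta H(KF)^{q-1}\big]$, which vanishes by (Bal). The choice of $\theta_{L-1}$ makes this formula valid for $t=L-1$ as well.

Let $J(\lambda)=\mathcal H(\lambda)+\langle\beta,\lambda\rangle$ and $\mathcal B(x,y)=f(x)-f(y)-f'(y)(x-y)\ge0$. For any $\lambda=w\rho\in\Lambda$, (Flow) gives $\langle g+\beta,\lambda-\bar\lambda\rangle=0$. Concavity of $\mathcal H$ then yields
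$$J(\lambda)-J(\bar\lambda)\le\langle f'(\bar w),\lambda-\bar\lambda\rangle=D(\lambda\|\rho)-b-\sum\rho\,\mathcal B(w,\bar w).\tag{A.1}$$

**Turning the bonus into entropy.** Choose an integer $M$, independent of $L$, with $\log M\ge2\max|\beta|$. For each state $s$, choose a law on $\{1,\dots,M\}$ with entropy $\beta(s)+\frac12\log M$. At every step, append to the state a fresh label drawn from this law. The dynamics and the reference ignore the labels. The labelled MDP has $\mathcal O(L)$ states.

Take any policy in the labelled MDP, and let $\lambda\in\Lambda$ be its occupancy with the labels summed out. Its entropy is at most $J(\lambda)+\frac12\log M$, because conditioning on the action cannot increase the entropy of the label. Its divergence is at least $D(\lambda\|\rho)$, by data processing. Both bounds are equalities for $\bar\pi$.

By (A.1), $\bar\pi$ is therefore optimal, with Lagrange multiplier $1$. Moreover, every $(\epsilon,\epsilon)$-optimal policy satisfies
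$$b-\epsilon+\sum\rho\,\mathcal B(w,\bar w)\ \le\ D(\lambda\|\rho)\ \le\ b+\epsilon.\tag{A.2}$$
The two alternative MDPs below use the same label laws. By data processing, it suffices to prove infeasibility there with the labels summed out.

### A.3 Redirecting the leak

Let $\mathbb M_0$ send the leak to the twin instead of the goal. Put $\epsilon=c_1\gamma\omega YW^q$ for a small constant $c_1$, and take an $(\epsilon,\epsilon)$-optimal policy of $\mathbb M_1$.

If $w\le W/2$ at a goal pair, then $\mathcal B(w,W)\ge\mathcal B(W/2,W)\ge cW^q$. But (A.2) gives $\sum\rho\,\mathcal B\le2\epsilon$. So for small $c_1$, both goal pairs have $w>W/2$.

Fix a goal pair and let $w_0$ be its ratio in $\mathbb M_0$, where its reference mass is $\gamma\omega Y/2$. Then $w=(w_0+v)/2$, where $v\in[0,2]$ accounts for trajectories through the leak. In particular $w_0\ge W-2$. For large $L$,
$$f(w_0)+f(v)-2f(w)=\int_v^{w_0}\min\{x-v,\,w_0-x\}\,qx^{q-2}\,dx\ \ge\ cW^q,$$
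as one sees by restricting the integral to $[w_0/2+1,\,3w_0/4]$. Since $f(v)\le C$, passing to $\mathbb M_0$ increases the contribution of this pair by
$$\gamma\omega Y\big(f(w_0)/2-f(w)\big)\ \ge\ c_2\gamma\omega YW^q,$$
where $c_2$ does not depend on $c_1$.

The twin adds a non-negative term, and all other pairs are unchanged. If $c_1<c_2/2$, then by (A.2) the divergence in $\mathbb M_0$ exceeds $b+\epsilon$.

A successful learner must therefore produce transcripts on $\mathbb M_0$ and $\mathbb M_1$ at total variation distance at least $1/2$. The transcripts can be coupled to agree unless the leak fires. Each rollout visits the start at most once, even if it begins with a reset. Hence
$$N(\epsilon,CL)\ge\frac1{2\omega Y}\ge c\,(\gamma\theta k)^{-L},\qquad\text{where }\epsilon\asymp(\gamma\theta kK^q)^L.$$
Letting $L\to\infty$ gives the second term in the theorem.

### A.4 The exponent is at least two

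Fix $L$ and let $\epsilon\le b/5$. As the alternative MDP, replace $\omega$ by $(1+5\epsilon/b)\omega$.

At $\circ$ and $\bot$ we have $\mathcal B(w,\bar w)=f(w)$. So by (A.2), the remaining pairs contribute at least $b-\epsilon$ to the divergence of any $(\epsilon,\epsilon)$-optimal policy of $\mathbb M_1$. In the alternative, this contribution is multiplied by $1+5\epsilon/b$ and exceeds $b+\epsilon$.

The transition law at the start of the alternative has $\chi^2$ divergence, and hence KL divergence, at most $25\epsilon^2/b^2$ from that of $\mathbb M_1$. The chain rule and Pinsker's inequality give $N\ge b^2/(50\epsilon^2)$. ∎

**Remark A.1.** Both bounds also hold for the in-expectation criterion of [1]. In $\mathbb M_1$ every policy satisfies $\mathcal H^*-\mathcal H+[D-b]_+\ge0$. Markov's inequality applied to $\mathcal H^*-\mathcal H+2[D-b]_+$ turns that criterion into $(12\epsilon,12\epsilon)$-optimality with probability $3/4$. In the alternatives we used only feasibility, to which Markov's inequality applies directly.

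## B Model Estimation and Proof of Theorem 5.3(1)

Hats denote quantities computed under an estimated kernel $\hat P$.

**Lemma B.1 (Uniform Hellinger accuracy).** From $\widetilde{\mathcal O}(d^3\delta^{-2})$ rollouts one can construct $\hat P$ such that, with probability at least $3/4$, $\mathsf h(\lambda^\pi,\hat\lambda^\pi)\le\delta$ for all stationary $\pi$.

*Proof.* For a stationary policy, $\mathsf h(\lambda,\hat\lambda)$ equals the distance between the state marginals. The flow equation, joint convexity of $\mathsf h^2$ and data processing give
$$\mathsf h(\lambda,\hat\lambda)\le\sqrt\gamma\,\mathsf h(\lambda P,\hat\lambda\hat P)\le\sqrt\gamma\,\big(\langle\lambda,E\rangle^{1/2}+\mathsf h(\lambda,\hat\lambda)\big),$$
where $E(s,a)=\mathsf h^2(P(\cdot|s,a),\hat P(\cdot|s,a))$. By symmetry,
$$\mathsf h(\lambda,\hat\lambda)\le2H\min\{\langle\lambda,E\rangle,\langle\hat\lambda,E\rangle\}^{1/2}.\tag{B.1}$$

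In round $i\le n$, let $N_i(s,a)$ count the stored transitions from $(s,a)$, and put $u_i=1/(N_i+1)$. Let $\hat P_i$ be the empirical kernel, defined arbitrarily at unvisited pairs. Choose a stationary $\pi_i$ maximizing $\langle\hat\lambda_i^\pi,u_i\rangle$. Run it for an independent geometric time and store only the last transition, so that the stored pair has law $\lambda^{\pi_i}$.

For the mean $\hat p$ of $j$ Bernoulli($p$) samples, Chernoff's bound gives $\Pr(j(\sqrt{\hat p}-\sqrt p)^2>x)\le2\exp(-x)$. Take a union bound over pairs, next states and $j\le n$. With probability at least $7/8$, we get $E_i\le\iota u_i$ for all $i$, where $\iota=2d\log(16d^2n)$.

Put $R=2H\sqrt\iota$. For every stationary $\pi$,
$$\mathsf h(\lambda^\pi,\hat\lambda_i^\pi)\le R\langle\hat\lambda_i^{\pi_i},u_i\rangle^{1/2}\le R\big(\langle\lambda^{\pi_i},u_i\rangle^{1/2}+\mathsf h(\lambda^{\pi_i},\hat\lambda_i^{\pi_i})\big)\le R(1+R)\langle\lambda^{\pi_i},u_i\rangle^{1/2}.$$
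The first and last steps use (B.1), and the middle step uses $u_i\le1$.

Summing a harmonic series for each pair gives $\mathbb E\sum_i\langle\lambda^{\pi_i},u_i\rangle\le d(1+\log n)$. Return $\hat P_i$ for a uniformly random $i$. With probability at least $7/8$, $\langle\lambda^{\pi_i},u_i\rangle\le8d(1+\log n)/n$, and the claim follows. ∎

**Lemma B.2 (Coverage).** In every MDP, every policy satisfies $\rho(s,a)\ge(1-\gamma)\kappa\,\lambda^\pi(s,a)^{1+\alpha}$.

*Proof.* Let $T$ be the first visit time of $s$, so that $\lambda^\pi(s)\le\mathbb E_\pi\gamma^T$. A path of $t$ steps is at least $\kappa^t=\gamma^{\alpha t}$ times as likely under the reference as under $\pi$. By Jensen's inequality,
$$H\rho(s)\ge\mathbb E_{\rm ref}\gamma^T\ge\mathbb E_\pi\gamma^{(1+\alpha)T}\ge\lambda^\pi(s)^{1+\alpha}.$$
Finally, $\rho(s,a)\ge\kappa\rho(s)$. ∎

*Proof of Theorem 5.3(1).* Put $\sigma=\frac q{1+\alpha}+1-q$ and work on the event of Lemma B.1. We show that every stationary $\pi$ satisfies
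$$\big|D(\lambda^\pi\|\rho)-D(\hat\lambda^\pi\|\hat\rho)\big|\le\Delta:=Cd\,\delta^{\min\{1,2\sigma\}}\log(3/\delta).$$

Let $\phi(x,y)=x^qy^{1-q}$ if $q<1$, and $\phi(x,y)=x\log(1/y)$ if $q=1$. In the first case $D$ is an affine function of $\sum\phi(\lambda,\rho)$. In the second, $D=\sum\phi(\lambda,\rho)-\mathcal H(\lambda)$, and the entropy term is controlled by continuity.

Fix a pair, and let $(x,y)$ and $(\hat x,\hat y)$ be its values of $(\lambda^\pi,\rho)$ in the two models. Lemma B.2 gives $x\le Cy^{1/(1+\alpha)}$, and likewise with hats.

- If $\min\{y,\hat y\}\le\delta^2$, then both are at most $4\delta^2$. Both values of $\phi$ are then at most $C\delta^{2\sigma}\log(3/\delta)$.
- Otherwise $y/\hat y\in[1/4,4]$ and $|\log(y/\hat y)|\le C\delta/\sqrt y$. Replacing $y$ by $\hat y$ changes $\phi$ by at most $C\delta y^{\sigma-1/2}\le C\delta^{\min\{1,2\sigma\}}$. Then replacing $x$ by $\hat x$ changes it by at most $C\delta\log(3/\delta)$, because $|x^q-\hat x^q|\le2q\delta$ for $q\ge1/2$.

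Summing over pairs proves the bound.

Now maximize $\mathcal H(\hat\lambda^\pi)$ over stationary policies subject to $D(\hat\lambda^\pi\|\hat\rho)\le b+\Delta$. A true optimal policy is feasible for this program. The output therefore has true entropy at least $\mathcal H^*-\widetilde{\mathcal O}(\delta)$ and true divergence at most $b+2\Delta$. Thus $\widetilde{\mathcal O}(d^3(d/\epsilon)^{\max\{2,1/\sigma\}})$ rollouts suffice. ∎

## C Proof of Theorem 5.3(2)

Fix $q>1$ and an admissible $t$. Put
$$\vartheta=\frac t{1-t},\qquad\eta=\frac\vartheta{q-1},\qquad m=q'+\eta,\qquad r=q+\vartheta.$$
These satisfy
$$1+\eta=(1-t)+tm=\frac{r-1}{q-1},\qquad\frac{m-1}{q'}=\frac1{q(1-t)}.$$
In the next two lemmas we discard unreachable states, so that $\rho>0$. Expectations and $L^u$ norms are taken under $\rho$.

### C.1 A moment estimate

**Lemma C.1.** Let $\|g\|_\infty\le1$ and $\nu\in(0,1]$. If $\lambda=w\rho$ minimizes $\langle g,\lambda\rangle+\nu D(\lambda\|\rho)$ over $\Lambda$, then $\mathbb Ew^r\le C\nu^{-1-\eta}$.

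*Proof.* **(1) A scalar inequality.** We claim there are $\xi,c_0>0$ such that, for all $\ell,z\ge0$ and $B\ge\gamma^{1-m}z^m$, with $Q=\ell+z$,
$$\ell^{q'-1}\big(Q^{1+\eta}-z^{1-t}B^t\big)+\xi(B-Q^m)\ \ge\ 2c_0Q^m.\tag{C.1}$$
By admissibility, we can choose $\xi<(1-t)H^{1-m}$ with
$$t\Gamma_t<\big(q(1-t)\big)^{1/q}(q'\xi)^{1/q'}.$$
The case $Q=0$ is trivial, and by homogeneity we may take $Q=1$. The left side is then continuous and tends to infinity with $B$, uniformly in $\ell\in[0,1]$. So it suffices to show that it is strictly positive. We use $z^{1-t}\le1-(1-t)\ell$.

- If $\ell=0$, then $B\ge\gamma^{1-m}>1$, and positivity is clear.
- Suppose $\ell>0$ and $B\le1$. Convexity gives $1\le\gamma^{1-m}z^m+H^{m-1}\ell^m$, so $1-B\le H^{m-1}\ell^{q'}$. The left side is at least $(1-t-\xi H^{m-1})\ell^{q'}>0$.
- Suppose $\ell>0$ and $B=1+x>1$. The left side is at least $(1-t)\ell^{q'}+\xi x-t\Gamma_t\ell^{q'-1}x^{1/q'}$. This is positive by the weighted AM–GM inequality and the choice of $\xi$.

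**(2) Testing the flow equation.** Put $\ell=w^{q-1}$, so that $\ell^{q'-1}=w$. By first-order optimality, $\lambda$ minimizes the linear cost $\ell+g/(\nu q')$ over $\Lambda$. It is therefore supported on actions that are optimal for this cost.

Let $V\ge0$ be the optimal, unnormalized cost-to-go for the cost $\ell$ alone. Put $z=\gamma PV$ and $Q=\ell+z\ge V$. The optimal state and action values of the two costs differ by at most $H/\nu$. Hence $Q-V\le\Delta:=2H/\nu$ wherever $w>0$.

Put $B=\gamma P(V^m)$. Jensen's inequality gives $B\ge\gamma^{1-m}z^m$, and Hölder's gives $\gamma P(V^{1+\eta})\le z^{1-t}B^t$. By (C.1), at every pair,
$$w\,\mathsf A(V^{1+\eta})-\xi\,\mathsf A(V^m)\ \ge\ 2c_0Q^m-(1+\eta)\Delta\,wQ^\eta\ \ge\ c_0\,wQ^{1+\eta}-C\,w\Delta^{1+\eta}.$$
The last step uses $Q^m\ge wQ^{1+\eta}$ and Young's inequality.

By (Flow), applied to both $\lambda$ and $\rho$, the left side has expectation $(1-\gamma)\langle\mu_0,V^{1+\eta}-\xi V^m\rangle$. This is at most $C$, because $m>1+\eta$. Since $\mathbb Ew=1$ and $wQ^{1+\eta}\ge w^r$, the lemma follows. ∎

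### C.2 Density of bounded-ratio policies

For $\epsilon\in(0,1]$ put
$$\tau=\epsilon^{q/\vartheta+q'},\qquad W=\tau^{-1/q},\qquad W_1=2dHW/\kappa.$$

**Lemma C.2.** Let $Z_0\subseteq\mathcal S$ satisfy $\rho(Z_0)\le\tau$. Let $\Lambda'$ be the set of occupancies $\lambda'\le W_1\rho$ of stationary policies that agree with $\pi_{\rm ref}$ on $Z_0$. For every feasible $\lambda^*$, some $\lambda'\in\Lambda'$ satisfies $\|\lambda'-\lambda^*\|_1\le C\epsilon$ and $D(\lambda'\|\rho)\le b+C\epsilon$.

*Proof.* Fix $\|g\|_\infty\le1$ and $\nu\in[\epsilon,1]$, and let $\lambda=w\rho$ be the minimizer in Lemma C.1.

**(1) Truncation.** Let $Z=Z_0\cup\{s:\lambda(s)>W\rho(s)\}$. Since $W^{-r}=\tau\epsilon^{1+\eta}$, Jensen's and Markov's inequalities give $\rho(Z)\le C\tau$.

Follow the policy of $\lambda$ until the first visit time $T$ of $Z$, and follow $\pi_{\rm ref}$ from then on. The resulting occupancy has the form $\lambda'=\lambda^-+v\rho$. Here $\lambda^-\le\lambda$ is the part before $T$, and $v$ is a function of the state. As $\lambda^-$ vanishes on $Z$, we have $\lambda^-\le(W/\kappa)\rho$.

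The entrance measure $\varphi(s)=(1-\gamma)\mathbb E_{\lambda}[\gamma^T\mathbf 1\{s_T=s\}]$, where this expectation is over trajectories of the policy of $\lambda$, satisfies
$$\varphi\le\lambda\mathbf 1_Z,\qquad\varphi\le(1-\gamma)\mu_0+\gamma\lambda^-P\le(W/\kappa)\rho.$$
On states, $v\rho=\sum_{j\ge0}\varphi\,(\gamma P_{\rm ref})^j$, where $P_{\rm ref}$ is the state kernel of the reference.

The Markov property at the first visit of $s$ gives $\rho(s)\sum_j(\gamma P_{\rm ref})^j(s,\cdot)\le H\rho(\cdot)$. So $v\le dHW/\kappa$. The stationary policy with occupancy $\lambda'$ can be taken equal to the reference on $Z$. Hence $\lambda'\in\Lambda'$.

**(2) Cost of truncation.** The positive operator $\mathsf T\psi=\gamma((\psi\rho)P_{\rm ref})/\rho$ satisfies $\mathsf T1\le1$ and $\mathbb E\,\mathsf T\psi=\gamma\mathbb E\psi$. By Jensen's inequality, its norm on $L^u$ is at most $\gamma^{1/u}$. Since $v=\sum_j\mathsf T^j(\varphi/\rho)$, for $1\le u\le r$ we get
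$$\|v\|_{L^u}\le C\|w\mathbf 1_Z\|_{L^u}\le C\|w\|_{L^r}\,\rho(Z)^{1/u-1/r}.\tag{C.2}$$
Put $y=\nu^{-1/(q-1)}\rho(Z)$, so that $y\le C\epsilon^{r/\vartheta}$. Lemma C.1 and (C.2) with $u=1$ give
$$\|\lambda'-\lambda\|_1\le2\,\mathbb Ev\le Cy^{(r-1)/r}\le C\epsilon.$$
With $u=r$ and $u=r/(1+\vartheta)$, they give
$$\begin{aligned}(q-1)\big(D(\lambda'\|\rho)-D(\lambda\|\rho)\big)&\le\mathbb E\big[(w+v)^q-w^q\big]\le q\,\|w+v\|_{L^r}^{q-1}\,\|v\|_{L^{r/(1+\vartheta)}}\\&\le C\|w\|_{L^r}^q\,\rho(Z)^{\vartheta/r}\le C\nu^{-1}y^{\vartheta/r}\le C\epsilon/\nu.\end{aligned}$$

**(3) Minimax.** Comparing the minimizer $\lambda$ with $\lambda^*$, we conclude that for each $(g,\nu)$ some $\lambda'\in\Lambda'$ satisfies
$$\langle g,\lambda'-\lambda^*\rangle+\nu\big(D(\lambda'\|\rho)-b\big)\le C\epsilon.$$
The left side is convex and continuous in $\lambda'$ on the polytope $\Lambda'$, and linear in $(g,\nu)$. By the minimax theorem, one $\lambda'$ works for all $(g,\nu)$. Maximizing over $g$ and taking $\nu=1$ and $\nu=\epsilon$ gives the two claims. ∎

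### C.3 Certifying feasibility

Put $W_2=(9/\kappa)^2W_1$ and $\delta=\epsilon W_2^{-q/2}/(3\sqrt d)$. Apply Lemma B.1, and let $Z_0=\{s:\hat\rho(s)\le4\delta^2\}$. Then $\rho(Z_0)\le9d\delta^2\le\tau$.

**Ratios transfer between the models.** Let a stationary policy agree with the reference on $Z_0$ and satisfy $\lambda\le U\rho$, with $U\ge1$. We claim that $\hat\lambda\le U'\hat\rho$ for $U'=9U/\kappa$.

Outside $Z_0$, both $\sqrt{\rho(s)}$ and $\sqrt{\hat\rho(s)}$ exceed $\delta$, so they are within a factor $2$. Thus
$$\sqrt{\hat\lambda(s)}\le\sqrt{U\rho(s)}+\delta\le3\sqrt{U\hat\rho(s)},$$
which proves the claim for pairs outside $Z_0$. By the flow equation, the excess $\psi(s)=[\hat\lambda(s)-U'\hat\rho(s)]_+$ then satisfies $\psi\le\gamma\,\psi\hat P_{\rm ref}$. Summing over states gives $\psi=0$, which proves the claim on $Z_0$. The same argument applies with the two models exchanged.

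**Divergences transfer between the models.** Suppose the ratio is at most $W_2$ in both models. The map $(x,y)\mapsto x^qy^{1-q}$ is $2qW_2^{q/2}$-Lipschitz on the convex cone $0\le x\le\sqrt{W_2}\,y$. Applied coordinatewise to $(\sqrt\lambda,\sqrt\rho)$, it gives a vector of Euclidean norm $\sqrt{1+(q-1)D(\lambda\|\rho)}$. This norm therefore differs between the models by at most $CW_2^{q/2}\delta\le C\epsilon$.

**The learner.** Maximize $\mathcal H(\hat\lambda^\pi)$ over stationary policies that agree with $\pi_{\rm ref}$ on $Z_0$ and satisfy
$$\hat\lambda^\pi\le(9/\kappa)W_1\hat\rho,\qquad D(\hat\lambda^\pi\|\hat\rho)\le b+C\epsilon.$$
Apply Lemma C.2 to an optimal $\lambda^*$. By the two transfer statements, the resulting policy is feasible for this program when $C$ is large enough. The output thus has true entropy at least $\mathcal H^*-\widetilde{\mathcal O}(\epsilon)$.

Transferring in the other direction, the output has true ratio at most $W_2$ and true divergence at most $b+\mathcal O(\epsilon)$. The number of rollouts is
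$$\widetilde{\mathcal O}(d^3\delta^{-2})=\widetilde{\mathcal O}\big(d^{4+q}\,\epsilon^{-q/\vartheta-q'-2}\big).$$
Rescaling $\epsilon$ by logarithmic factors completes the proof. ∎
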